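# On the Identifiability of Nonlinear ICA by $\ell_1$ Minimization: Exact and Stable Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparsity of the mixing process is one of the few routes to identifiable nonlinear independent component analysis (ICA) without auxiliary variables. Its theory counts the nonzero Jacobian entries of an invertible estimator that fits the data perfectly. Its practice uses an $\ell_1$ penalty and obtains an approximate fit. We prove that the $\ell_1$ penalty itself identifies the sources. We consider stably invertible, undercomplete mixtures of bounded sources in which any two sources share a small fraction of their observed variables. Among all Gaussian-prior decoders that fit the data, of any latent dimension and invertible or not, the minimizers of the expected $\ell_1$ norm of the Jacobian are exactly the true model, up to signs, permutation and unused coordinates. No genericity is assumed. For monotone mechanisms, the recovery error is nearly linear in the misfit and the suboptimality, with constants independent of all dimensions. A random sparse structure with $O(n\log n)$ observed variables recovers $n$ sources simultaneously for all monotone mechanisms with comparable slopes. Exact recovery fails for every other positive exponent.

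## 1 Introduction

Nonlinear ICA seeks independent sources $\mathbf s$ from the distribution of a mixture $\mathbf x=\mathbf f(\mathbf s)$. In contrast to the linear problem (Comon, 1994), it has infinitely many entangled solutions (Hyvärinen and Pajunen, 1999). Auxiliary variables can remove them (Khemakhem et al., 2020), but a fully unsupervised learner must rely on other structure.

Zheng et al. (2022) proposed to select the solution whose Jacobian has the smallest support. This principle has been extended to undercomplete mixtures and to more general structures (Zheng and Zhang, 2023; Zheng et al., 2026). These results use a condition that links the true Jacobian to the estimated one. Matthes et al. (2025) give an alternative that concerns only the ground truth, namely a pointwise gap in the $\ell_0$ norm, and note that it is intractable to optimize. Experiments therefore use surrogates, commonly an $\ell_1$ norm (Rhodes and Lee, 2021; Zheng et al., 2022). Zheng et al. (2022) motivate this choice by linear sparse recovery (Donoho and Elad, 2003).

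The linear theory does not justify it. A nonlinear decoder can be composed with any measure-preserving map of the latent space. It may then move its derivatives to regions where they are cheap, cancel them against each other, or spread them over additional coordinates. Existing guarantees concern other criteria, such as Jacobian volume maximization (Nguyen and Fu, 2025) and near-isometry (Buchholz and Schölkopf, 2024). The expected nuclear norm of the Jacobian is minimized by the optimal transport map (arXiv:2612.50625, Prop. 4.5), which in general is not the mixing function.

In this work, we prove that $\ell_1$ minimization recovers the sources and their number exactly when the sources overlap little (Thm. 1). All assumptions concern the ground truth. To our knowledge, this is the first exact recovery theorem for this penalty in nonlinear ICA. We also prove that recovery is stable (Thm. 2), which covers noise, finite samples and imperfect optimization (Cor. 1). The assumptions hold for random sparse structures, uniformly over the mechanisms (Prop. 1).

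Finally, we show that the usual view of $\ell_1$ as a compromise is misleading here. Penalties closer to $\ell_0$ can be made arbitrarily small by spurious decoders, and smoother ones are biased (Prop. 2).

## 2 Preliminaries

We consider the data-generating process

$$\mathbf s\sim\mathrm{Unif}[0,1]^n,\qquad \mathbf x=\mathbf f(\mathbf s)\in\mathbb R^m. \tag{1}$$

Independent sources whose densities are bounded above and below on intervals reduce to this case by a component-wise bi-Lipschitz change of variables.

**Notations.** We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, $I=\varphi\circ\Phi^{-1}$, and $\gamma$ for the standard Gaussian measure. The norm $\|\cdot\|_1$ of a vector or matrix is the sum of its absolute entries. The Wasserstein distance with cost $\|\cdot\|_1$ is $\mathsf W$.

**Definition 1.** The structure $\mathcal F\subseteq[m]\times[n]$ records the dependencies of $\mathbf f$. The function $f_i$ depends only on its *parents* $\mathcal F_{i,:}$, and $\mathcal F_{:,j}$ is the set of *children* of source $j$.

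**Definition 2.** A *decoder* is a weakly differentiable map $\mathbf g:\mathbb R^k\to\mathbb R^m$, for any $k$, such that $\mathbf g$ and its Jacobian $\mathbf J_{\mathbf g}$ are $\gamma$-integrable. Its input is $\mathbf t\sim\gamma$, and its penalty is

$$\mathcal R(\mathbf g)=\mathbb E\|\mathbf J_{\mathbf g}(\mathbf t)\|_1 .$$

The *true decoder* is $\mathbf g^*(\mathbf t)=\mathbf f(\Phi(t_1),\dots,\Phi(t_n))$.

We penalize the Jacobian of the mixing function, as in the theorem of Zheng et al. (2022). Their experiments penalize that of its inverse.

## 3 Identifiability with the $\ell_1$ Penalty

### 3.1 Exact Recovery: Small Overlap

We state the main result below. Its proof is in Appx. A.3.

**Theorem 1.** *For every $d\ge1$ and $\kappa>0$ there is $\mu=\mu(d,\kappa)>0$ with the following property. Let the data follow Eq. (1), and suppose that for some $\Delta>0$:*

*i. (Stable invertibility) Each $f_i$ is 1-Lipschitz in each parent, and $\|\mathbf f(\mathbf s)-\mathbf f(\mathbf s')\|_1\ge\kappa\Delta\|\mathbf s-\mathbf s'\|_1$ for all $\mathbf s,\mathbf s'$.*

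*ii. Either (a) there are signs $\sigma_{ij}$ such that $\sigma_{ij}f_i$ is nondecreasing in $s_j$, or (b) $\mathbf f$ is $C^2$ and $|\partial_j\partial_lf_i|\le1$ for $j\ne l$.*

*iii. (Small overlap) For all $i$ and all $j\neq l$,*

$$|\mathcal F_{i,:}|\le d,\qquad|\mathcal F_{:,j}|\le\Delta,\qquad|\mathcal F_{:,j}\cap\mathcal F_{:,l}|\le\mu\Delta .$$

*Then every decoder for which $\mathbf g(\mathbf t)$ has the law of $\mathbf x$ satisfies $\mathcal R(\mathbf g)\ge\mathcal R(\mathbf g^*)$. Equality holds if and only if*

$$\mathbf g(\mathbf t)=\mathbf f\big(\Phi(\pm t_{\pi(1)}),\dots,\Phi(\pm t_{\pi(n)})\big)\quad\text{a.e.}$$

*for some signs and some injection $\pi:[n]\to[k]$.*

The upper bounds in Assumptions i and ii are normalizations, since rescaling $\mathbf f$ only changes $\kappa$. Assumption i forces each source to have at least $\kappa\Delta$ children. Assumption iii is therefore a quantitative strengthening of the Structural Sparsity of Zheng et al. (2022), which says that no source shares all its children with another. It plays the role of incoherence or expansion in linear sparse recovery (Donoho and Elad, 2003; Berinde et al., 2008). The parents of an observed variable may interact strongly, and linear mixtures are also allowed.

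The intuition comes from isoperimetry. Under a Gaussian prior, the cheapest way to generate one scalar variable is as a monotone function of a single coordinate. A decoder can only hope to do better on several sources by making them share coordinates, so that their derivatives cancel. A coordinate shared by few sources saves little, because they have few common children. A coordinate shared by many sources carries little information about most of them, because they are independent. The proof bounds each possible saving by a fraction of the cost that the decoder incurs to obtain it. Thus no additive error remains.

### 3.2 Stable Recovery

A trained decoder neither fits exactly nor minimizes exactly, and its outputs need not lie on the data manifold. The next result allows all three.

**Theorem 2.** *Suppose Assumptions i, ii(a) and iii hold. Let $\mathbf g$ be a decoder with $k\ge n$. For any coupling of $\mathbf t$ and $\mathbf s$, put*

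$$\xi=\frac{(\mathcal R(\mathbf g)-\mathcal R(\mathbf g^*))_++\mathbb E\|\mathbf g(\mathbf t)-\mathbf f(\mathbf s)\|_1}{n\Delta}.$$

*Then there are signs and an injection $\pi$ such that*

$$\frac1n\sum_{j=1}^n\mathbb E\big|s_j-\Phi(\pm t_{\pi(j)})\big|\le C\,\xi\log^2(2+1/\xi),$$

*where $C$ depends only on $d$ and $\kappa$, and the right side is zero when $\xi=0$.*

The proof is in Appx. A.3. The normalization $n\Delta$ is the order of $\mathcal R(\mathbf g^*)$, so $\xi$ is a relative error. We obtain a nonlinear counterpart of basis pursuit denoising.

**Corollary 1.** *Under the assumptions of Thm. 2, let $\hat P$ satisfy $\mathsf W(\hat P,\mathrm{law}(\mathbf x))\le\epsilon n\Delta$. Fix $k\ge n$, and let $\mathbf g$ be feasible and within $\epsilon n\Delta$ of optimal for*

$$\text{minimize }\ \mathcal R(\mathbf g)\quad\text{subject to}\quad\mathsf W\big(\mathrm{law}(\mathbf g(\mathbf t)),\hat P\big)\le\epsilon n\Delta .$$

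*Then, for some signs and some injection $\pi$,*

$$\mathbb E\big\|\mathbf g(\mathbf t)-\mathbf f\big(\Phi(\pm t_{\pi(1)}),\dots,\Phi(\pm t_{\pi(n)})\big)\big\|_1\le C\,n\Delta\,\epsilon\log^2(2+1/\epsilon).$$

For example, $\hat P$ may be the empirical distribution of samples corrupted by arbitrary noise of small mean size.

**Random structures.** The assumptions hold for most sparse structures with enough observed variables, whatever the mechanisms are.

**Proposition 1.** *Fix $d$ and $\beta,\eta\in(0,1)$. Let each observed variable independently choose $d$ distinct parents and their signs $\sigma_{ij}$ uniformly at random. There is $C=C(d,\beta,\eta)$ such that, for $n\ge C$ and $m\ge Cn\log n$, the following holds with probability at least $1-\eta$. Every Lipschitz $\mathbf f$ with this structure and*

$$\beta\le\sigma_{ij}\,\partial_jf_i\le1\quad\text{a.e., for all }(i,j)\in\mathcal F,$$

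*satisfies Assumptions i, ii(a) and iii with $\Delta=2md/n$ and $\kappa=\beta2^{-d-1}$.*

## 4 Alternative Penalties

One might expect a penalty closer to $\ell_0$ to do better. Let $\mathcal R_p(\mathbf g)=\mathbb E\sum_{i,c}|\partial_cg_i(\mathbf t)|^p$, with $0^0=0$.

**Proposition 2.** *Let $n\geq2$, and let $\mathbf f$ satisfy Assumption i.*

*(a) For $0\le p<1$, every decoder is an $L^1(\gamma)$ limit of smooth decoders with $\mathcal R_p\to0$. For $0<p<1$, the infimum of $\mathcal R_p$ over exact fits is zero, whereas $\mathcal R_p(\mathbf g^*)>0$.*

*(b) For $1<p<2$, the true decoder fails to minimize $\mathcal R_p$ over exact fits, either for $\mathbf f$ or for $\mathbf f$ with the additional observed variable $s_1+s_2/2$.*

*(c) For $p\ge2$, some exact fit that is not of the form in Thm. 1 has $\mathcal R_p(\mathbf g)\le\mathcal R_p(\mathbf g^*)$.*

When $\Delta$ is large, both models in (b) can satisfy our assumptions. Hence $p=1$ is the only positive exponent for which Thm. 1 holds. Moreover, once any misfit is tolerated, part (a) shows that even the expected $\ell_0$ norm cannot separate true from spurious solutions.

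## 5 Discussion and Conclusion

**Assumptions.** The threshold $\mu(d,\kappa)$ given by our proof is extremely small, and we do not claim that it is of practical size. If any two sources share a child, then $m\ge\kappa n/(d\mu)$. The results therefore concern many observed variables per source, and do not cover square mixtures. They also require bounded sources, and stability requires monotone mechanisms. They describe near-minimizers of the objective and do not show that a training algorithm finds one.

**Conclusion.** Under small overlap, a Gaussian prior and an $\ell_1$ Jacobian penalty suffice for unsupervised nonlinear ICA. The learner needs no knowledge of the structure, no invertibility constraint, and only an upper bound on the number of sources. The sharp overlap threshold and the square case remain open.

## Appendix A: Proofs

### A.1 Gaussian tools

For $Q\subseteq[k]$ and $0<\alpha\le\pi/2$, obtain $\mathbf t^{\alpha,Q}$ from $\mathbf t$ by replacing $t_c$ with $t_c\cos\alpha+t'_c\sin\alpha$ for $c\in Q$, where $\mathbf t'$ is an independent copy of $\mathbf t$. Put $\mathsf N_\alpha y(\mathbf t)=\mathbb E[y(\mathbf t^{\alpha,[k]})\mid\mathbf t]$.

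Let $\mathrm{Per}(A)$ be Gaussian perimeter, normalized so that a half-space of measure $q$ has perimeter $I(q)$. Let $\mathrm{Per}_1(A)$ be the same surface integral weighted by the $\ell_1$ norm of the unit normal (cf. Keller et al., 2012). Put $\mathbf b(A)=\mathbb E[\mathbf t1_A]$. We use the following known results.

- **(G1)** $\mathrm{Per}(A)\ge I(\gamma(A))$ (Sudakov and Tsirelson, 1974; Borell, 1975). Any standard normal $Z$ on the same probability space has $\mathbb EZ1_A\le I(\gamma(A))$. By the coarea formula, $\mathbb EZy(\mathbf t)\le\mathbb E\|\nabla y\|_1$ for bounded Sobolev $y$.
- **(G2)** The Poincaré inequalities $\mathrm{Var}\,y\le\mathbb E\|\nabla y\|_2^2$ and $\mathbb E|y-\mathbb Ey|\le C\,\mathbb E\|\nabla y\|_2$ hold, the latter also for functions of bounded variation. Moreover, $\mathbb E|y(\mathbf t)-y(\mathbf t^{\alpha,Q})|\le\alpha\sum_{c\in Q}\mathbb E|\partial_cy|$ (Pisier, 1986).
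- **(G3)** $\|\mathsf N_\alpha y\|_{L^2}\le\|y\|_{L^{1+\cos^2\alpha}}$, and hence $\mathbb E[y\,\mathsf N_\alpha y]\le\|y\|_{L^{1+\cos\alpha}}^2$ (Nelson, 1973).
- **(G4)** If $\gamma(A)=q$, then $I(q)-\|\mathbf b(A)\|_2\le C(1+\Phi^{-1}(q)^2)(\mathrm{Per}(A)-I(q))$, with $C$ absolute (Barchiesi et al., 2017, Main Theorem).

When the fit is inexact, the sources need not be functions of $\mathbf t$, so we need a substitute for their derivatives. Fix $0<\theta\le1/2$. Let $U\in[0,1]$ be coupled with $\mathbf t$. Draw $U^Q$, with fresh randomness, from the conditional law of $U$ at the point $\mathbf t^{\theta,Q}$. Define

$$\mathrm{Inf}_Q(U)=\theta^{-1}\,\mathbb E|U-U^Q| .$$

By the triangle inequality, $\mathrm{Inf}_Q$ is subadditive over disjoint sets $Q$. It is also nondecreasing in $Q$. Indeed, with $p_b(\mathbf t)=\mathbb P(U>b\mid\mathbf t)$,

$$\mathbb E|U-U^Q|=2\int_0^1\big(\mathbb Ep_b-\mathbb E\,p_b(\mathbf t)p_b(\mathbf t^{\theta,Q})\big)\,db,$$

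and the last expectation is nonincreasing in $Q$ by the Hermite expansion of $p_b$.

### A.2 Four lemmas

**Lemma 1.** *Let $M$ be a conditional median of $U$ given $\mathbf t_{Q^c}$. Let $0\le\Lambda\le1/\theta$ satisfy $\mathbb P(\Lambda>a\mid\mathbf t_{Q^c})\le2e^{-a^2/2}$ for $a\geq0$. Then $\mathbb E\Lambda|U-M|\le C\,\mathrm{Inf}_Q(U)$, with $C$ absolute. In particular, one may take $\Lambda=1$.*

*Proof.* Condition on $\mathbf t_{Q^c}$ and decompose $U$ into level sets above and below $M$. It suffices to show $\mathbb E\Lambda1_A\le C\,\mathrm{Inf}_Q(1_A)$ for an event $A$ of probability $0<q\le1/2$. The assumptions on $\Lambda$ give

$$\mathbb E\Lambda1_A\le Cq\min\{1/\theta,\sqrt{\log(1/q)}\}.$$

Let $\alpha=N\theta$ be the least multiple of $\theta$ that is at least $1/(2\sqrt{\log(1/q)})$. By (G3), two draws of $1_A$ at angle $\alpha$ differ with probability at least $2q(1-q^{\tan^2(\alpha/2)})\ge cq$.

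A rotation by $\alpha$ consists of $N$ rotations by $\theta$, so this probability is at most $N\theta\,\mathrm{Inf}_Q(1_A)$, as in Kindler and O'Donnell (2012). Hence $\mathrm{Inf}_Q(1_A)\ge cq/\alpha$, which gives the claim. ∎

In the next two lemmas, $\mathbf s$ is coupled with $\mathbf t$. Fix a source $j$ and a block $B\subseteq[k]$. Let $V$ be the conditional quantile of $s_j$ given $\mathbf t_{B^c}$, randomized at atoms. Then $V$ is uniform and independent of $\mathbf t_{B^c}$, and conditionally $s_j$ is a nondecreasing function of $V$. Put

$$Z=\Phi^{-1}(V),\qquad\zeta=\Phi^{-1}(s_j),\qquad G=\mathbb E\int_\zeta^Z(\Phi(a)-s_j)\,da,$$

$$D=\mathbb E\big[|V-s_j|\,\big|\,\mathbf t_{B^c}\big]=\mathsf W\big(\mathrm{law}(s_j\mid\mathbf t_{B^c}),\mathrm{Unif}\big).$$

Let $\mathbf s'$ be a fresh draw from the conditional law of $\mathbf s$ given $\mathbf t_{B^c}$. The pair $(\mathbf t_{B^c},\mathbf s')$ is independent of $Z$, and is also independent of $\mathbf t_B$.

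**Lemma 2.** *Let $\psi$ depend on $\mathbf s_F$, be 1-Lipschitz in each variable, and be nondecreasing in $s_j$. For every bounded Sobolev function $y$,*

$$\mathbb E\|\nabla_By\|_1\ge\mathbb E[\partial_j\psi(\mathbf s)I(s_j)]-G-\mathbb E|Z||y(\mathbf t)-\psi(\mathbf s)|-\sum_{l\in F\setminus\{j\}}\mathbb E|Z||s_l-s_l'| .$$

*Proof.* Applying (G1) conditionally on $\mathbf t_{B^c}$ gives $\mathbb E\|\nabla_By\|_1\ge\mathbb EZy$. It remains to bound $\mathbb EZ\psi(\mathbf s)$.

Let $\Psi(z,\mathbf v)=\int_0^z\psi(\Phi(a),\mathbf v)\,da$, where the first argument of $\psi$ is $s_j$. Since $0\le\partial_j\psi\le1$,

$$\Psi(Z,\mathbf s_{-j})-\Psi(\zeta,\mathbf s_{-j})-(Z-\zeta)\psi(\mathbf s)\le\int_\zeta^Z(\Phi(a)-s_j)\,da .$$

Take expectations. Gaussian integration by parts gives $\mathbb E\zeta\psi(\mathbf s)=\mathbb E[\partial_j\psi(\mathbf s)I(s_j)]$. By independence of the sources, $(\zeta,\mathbf s_{-j})$ has the law of $(Z,\mathbf s'_{-j})$. Finally,

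$$|\Psi(Z,\mathbf s_{-j})-\Psi(Z,\mathbf s'_{-j})|\le|Z|\sum_{l\in F\setminus\{j\}}|s_l-s'_l| .\qquad∎$$

**Lemma 3.** *For every $\varepsilon>0$ there are $\varepsilon_0\in(0,1/16]$ and $\theta_0>0$ such that $\mathbb ED\le\varepsilon_0$ and $\theta\le\theta_0$ imply $G\le\varepsilon\,\mathrm{Inf}_{B^c}(s_j)$.*

*Proof.* Given $\mathbf t_{B^c}$, write $s_j=q(V)$ with $q$ nondecreasing. Let $\Omega$ be the set of $(v,b)\in(0,1)^2$ with $b$ between $v$ and $q(v)$. Its area is $D$, and Fubini's theorem gives

$$G=\mathbb E\iint_\Omega|\Phi^{-1}(v)-\Phi^{-1}(b)|\,dv\,db .$$

By monotonicity, $\Omega$ contains, with each of its points, the right triangle between that point and the diagonal. Thus $|v-b|\le\sqrt{2D}$ on $\Omega$.

Next, integrate first over the smaller of $v$ and $b$, using $\int_{x_0}^y\log(y/x)\,dx\le y-x_0$. This gives $\iint_\Omega|\log(v/b)|\le D$. The same holds with $1-v$ and $1-b$ in place of $v$ and $b$.

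For every $\lambda>0$ we have $(\Phi^{-1})'(x)=1/I(x)\le\lambda/x+\lambda/(1-x)+C_\lambda$. Therefore

$$G\le2\lambda\,\mathbb ED+\sqrt2\,C_\lambda\,\mathbb ED^{3/2}. \tag{2}$$

Write $O=\mathrm{Inf}_{B^c}(s_j)$. A fresh draw of $s_j$ given $\mathbf t_B$ is uniform and independent of $\mathbf t_{B^c}$. By Lemma 1 it is within $CO$ of $s_j$ in $L^1$, so $\mathbb ED\le CO$. The triangle inequality for $\mathsf W$ also gives $\mathrm{Inf}_{B^c}(D)\le O$.

Let $\eta=\sqrt{\varepsilon_0}$. Then $\mathbb P(D>\eta)\le\eta$, and a median of $D$ is at most $\eta/2$. For small $\theta_0$, Lemma 1 applies to $D$ with $\Lambda=\sqrt{2\log(1/\eta)}\,1_{D>\eta}$. Hence

$$\mathbb ED^{3/2}\le\sqrt\eta\,\mathbb ED+\mathbb ED1_{D>\eta}\le C\big(\sqrt\eta+\log^{-1/2}(1/\eta)\big)O .$$

In Eq. (2), choose $\lambda$ small and then $\varepsilon_0$ small. ∎

**Lemma 4.** *Let $u$ be uniform and coupled with $\mathbf t$. Let $Y$ be Lipschitz with $\kappa/2\le Y'\le1$. Suppose that a Sobolev function $z$ satisfies*

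$$\mathbb E|z(\mathbf t)-Y(u)|\le\eta,\qquad\mathbb E\|\nabla z\|_1\le\int_0^1Y'(b)I(b)\,db+\eta .$$

*Then $\min_{c,\pm}\mathbb E|u-\Phi(\pm t_c)|\le C_\kappa\,\eta\log^{3/2}(2+1/\eta)$.*

*Proof.* We may assume that $\eta$ is small and positive. Let $A_b=\{z>Y(b)\}$, and put

$$\beta_b=\mathbb P(A_b\triangle\{u>b\}),\qquad\delta_b=\mathrm{Per}_1(A_b)-I(\gamma(A_b))\ge0 .$$

Then $\int\beta_b\,db\le C\eta$ and $|I(\gamma(A_b))-I(b)|\le I(\min\{\beta_b,1/2\})$. The coarea formula and Jensen's inequality give $\int\delta_b\,db\le C\eta\sqrt{\log(1/\eta)}$.

*Each level set is close to a coordinate half-space.* Fix $A=A_b$ with $\eta\le\gamma(A)\le1-\eta$, and write $\mathbf b=\mathbf b(A)$. We have $\|\mathbf b\|_1\le\mathrm{Per}_1(A)$ and $2\|\mathbf b\|_2\le\|\mathbf b\|_1+\|\mathbf b\|_\infty$. With (G4), these give

$$o:=\mathrm{Per}_1(A)-\|\mathbf b\|_\infty\le2(\mathrm{Per}_1(A)-\|\mathbf b\|_2)\le C\log(1/\eta)\,\delta_b .$$

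After a signed permutation, assume that the first entry of $\mathbf b$ equals $\|\mathbf b\|_\infty$. By integration by parts, $o$ is the variation of $1_A$ in the other coordinates plus twice its negative variation in $t_1$.

Average $1_A$ over the other coordinates, and subtract the centered decreasing part of the result. By (G2), this produces a nondecreasing function $p(t_1)$ with $\mathbb E|1_A-p|\le Co$. Let $H=\{t_1>a\}$ have the measure of $A$. Monotone coupling minimizes $L^1$ distance, so $\mathbb E|1_H-p|\le\mathbb E|1_A-p|$. Thus $\gamma(A\triangle H)\le Co$.

At the remaining levels, every half-space of the same measure is within $2\eta$ of $A_b$. So there are signed coordinates $\tau_b$ of $\mathbf t$ such that

$$r_b:=\mathbb P(\{u>b\}\triangle\{\Phi(\tau_b)>b\})\le2\beta_b+C\log(1/\eta)\delta_b+2\eta .$$

In particular, $\int r_b\,db\le C\eta\log^{3/2}(1/\eta)$.

*One coordinate serves all levels.* Choose $b_0\in[1/3,2/3]$ with $r_{b_0}\le3\int r_b\,db$. Suppose $b>b_0$ and $\tau_b\ne\tau_{b_0}$. Since the sets $\{u>b\}$ are nested,

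$$\frac{1-b}3\le\mathbb P\big(\Phi(\tau_b)>b,\ \Phi(\tau_{b_0})\le b_0\big)\le r_b+r_{b_0}.$$

Using $\tau_{b_0}$ at level $b$ therefore gives an error of at most $2(1-b)\le6(r_b+r_{b_0})$. The case $b<b_0$ is symmetric. Integrating over $b$ completes the proof. ∎

### A.3 Proof of Theorems 1 and 2

We first assume ii(a). Step 7 treats ii(b).

Add unused coordinates if $k<n$. Clip each $g_i$ to the range of $f_i$, an interval of length at most $d$. This increases neither the penalty nor the misfit. Put

$$W_i=\mathbb E|g_i(\mathbf t)-f_i(\mathbf s)|,\qquad W=\sum_iW_i,\qquad\mathcal W=W/\theta+n\Delta\,\varphi(1/\theta).$$

Let $\rho_{ij}=\mathbb E[|\partial_jf_i(\mathbf s)|I(s_j)]\le1$, so that $\mathcal R(\mathbf g^*)=\sum_{(i,j)\in\mathcal F}\rho_{ij}$. Write $\mathcal E=\mathcal R(\mathbf g)-\mathcal R(\mathbf g^*)$ and $n_{jl}=|\mathcal F_{:,j}\cap\mathcal F_{:,l}|$.

Take $\varepsilon_0,\theta_0$ from Lemma 3 with $\varepsilon=\kappa/32$, and let $\theta\le\theta_0$. The remaining parameters are chosen in the order

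$$\vartheta,\quad T,\quad\alpha,\quad\delta,\quad r,\quad\nu,\quad\mu .$$

Each depends only on $d$, $\kappa$ and its predecessors. Constants $C$ and $C_1$ depend on $d,\kappa$ but not on this list. Constants $C'$ may depend on the list. None depends on $\theta$.

**Step 1: assigning coordinates to sources.** Let $e_j=\min_{c,\pm}\mathbb E|s_j-\Phi(\pm t_c)|$. Call $j$ *aligned* if $e_j\le\varepsilon_0$, and in that case let $B_j$ consist of a minimizing coordinate. Different aligned sources receive different coordinates, because $\mathbb E|s_j-s_l|=\mathbb E|s_j-(1-s_l)|=1/3$.

Let $\mathcal U$ be the set of unaligned sources. For $j\in\mathcal U$, put

$$z_j=\Delta^{-1}\sum_{i\in\mathcal F_{:,j}}\sigma_{ij}g_i,\qquad a_j(c)=\mathbb E|\partial_cz_j| .$$

Call $j$ *heavy* if $\sum_ca_j(c)>T$, and *light* otherwise. Let $K$ be the set of coordinates $c$ with $a_j(c)\ge\delta$ for at least $r$ light sources. Set

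$$B_j=\emptyset\quad(j\text{ heavy}),\qquad B_j=\{c\notin K:a_j(c)\ge\delta\}\quad(j\text{ light}).$$

We say that $j$ *owns* the coordinates in $B_j$. Every coordinate has at most $r$ owners. With $L=T/\delta\geq1$,

$$|B_j|\le L,\qquad|K|\le L|\mathcal U|/r. \tag{3}$$

Call $(i,j)\in\mathcal F$ *admissible* if $B_j$ is disjoint from the blocks of the other parents of $i$. Each source belongs to at most $Lr\mu\Delta$ inadmissible pairs. Of two sources with intersecting blocks, at least one is unaligned. So there are at most $2Lr\mu\Delta|\mathcal U|$ inadmissible pairs in total. Define

$$S=\mathcal R(\mathbf g)-\sum_{(i,j)\text{ admissible}}\mathbb E\|\nabla_{B_j}g_i\|_1 .$$

This is a sum of terms $\mathbb E|\partial_cg_i|$. It includes every term for which no parent of $i$ owns $c$.

**Step 2: $S$ controls dependence outside the blocks.** Let $1/\nu$ be an integer, and let $Q$ contain each coordinate independently with probability $\nu$. Put

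$$O_l=\mathrm{Inf}_{B_l^c}(s_l),\qquad\iota_l=\mathbb E_Q\,\mathrm{Inf}_{Q\setminus B_l}(s_l).$$

Subadditivity over a random partition into $1/\nu$ classes gives $O_l\le\iota_l/\nu$.

For $c\notin B_l$, let $\omega_{lc}=\Delta^{-1}\sum_{j\text{ owns }c}n_{jl}$, and put $\omega_l(Q)=\sum_{c\in Q\setminus B_l}\omega_{lc}$. We have $\omega_{lc}\le r\mu$ and $\sum_c\omega_{lc}\le dL$. Thus $\omega_l(Q)$ has mean at most $dL\nu$ and variance at most $dLr\mu$. By monotonicity of $\mathrm{Inf}$, for small $\mu$,

$$\mathbb E_Q\big[\omega_l(Q)\,\mathrm{Inf}_{Q\setminus B_l}(s_l)\big]\le dL\nu\,\iota_l+\sqrt{dLr\mu}\,O_l\le2dL\nu\,\iota_l. \tag{4}$$

Fix $Q$, and draw the vector $\mathbf s^Q$ at $\mathbf t^{\theta,Q}$. Let $N$ be the set of sources that own no coordinate in $Q$. Apply Assumption i to $\mathbf s$ and the vector that equals $\mathbf s^Q$ on $N$ and $\mathbf s$ elsewhere. At most $\Delta\omega_l(Q)$ children of $l\in N$ have a parent outside $N$. Hence

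$$\Delta\sum_{l\in N}(\kappa-\omega_l(Q))\,|s_l-s_l^Q|\le\sum_{i:\,\mathcal F_{i,:}\subseteq N}|f_i(\mathbf s)-f_i(\mathbf s^Q)| .$$

By (G2), the right side has expectation at most $\theta\nu S+2W$ after averaging over $Q$. Take $\nu\le\kappa/(4dL)$. The event $l\in N$ then has probability at least $1/2$, and it is independent of $Q\setminus B_l$. Eq. (4) therefore yields

$$\Delta\sum_l\iota_l\le\frac4\kappa\Big(\nu S+\frac{2W}\theta\Big),\qquad\text{so}\qquad\Delta\sum_lO_l\le\frac4\kappa S+C'\mathcal W. \tag{5}$$

For an admissible pair, put

$$\chi_{ij}=\sum_{l\in\mathcal F_{i,:}\setminus\{j\}}\ \sum_{c\in B_j}\mathrm{Inf}_{\{c\}}(s_l).$$

For $c\notin B_l$, monotonicity gives $\nu\,\mathrm{Inf}_{\{c\}}(s_l)\le\mathbb E_Q[1_{c\in Q}\mathrm{Inf}_{Q\setminus B_l}(s_l)]$. Eqs. (4) and (5) now imply

$$\sum\chi_{ij}\le\Delta\sum_l\sum_{c\notin B_l}\omega_{lc}\,\mathrm{Inf}_{\{c\}}(s_l)\le2dL\Delta\sum_l\iota_l\le\frac{8dL\nu}\kappa S+C'\mathcal W. \tag{6}$$

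**Step 3: a lower bound on the penalty.** Let $D_j$ be the variable $D$ of Appx. A.2 for source $j$ and block $B_j$. Call $j$ *lost* if $B_j=\emptyset$ or $\mathbb ED_j>\varepsilon_0$, and let $\mathcal L$ be the set of lost sources. An aligned source has $\mathbb ED_j\le e_j\le\varepsilon_0$, so $\mathcal L\subseteq\mathcal U$.

Let $(i,j)$ be admissible with $j\notin\mathcal L$. Apply Lemma 2 with $\psi=\sigma_{ij}f_i$ and $y=\sigma_{ij}g_i$. Its three error terms are bounded as follows.

- Lemma 3 gives $G\le\varepsilon O_j$.
- Splitting at $|Z|=1/\theta$ gives $\mathbb E|Z||y-\psi|\le W_i/\theta+2d\varphi(1/\theta)$.
- Let $M$ be a conditional median of $s_l$ given $\mathbf t_{B_j^c}$. Then $\mathbb E|Z||s'_l-M|=\mathbb E|Z|\,\mathbb E|s_l-M|$. Lemma 1, with $\Lambda=1$ and with $\Lambda=|Z|1_{|Z|\le1/\theta}$, gives $\mathbb E|Z||s_l-s'_l|\le C\,\mathrm{Inf}_{B_j}(s_l)+2\varphi(1/\theta)$.

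Consequently, every admissible pair satisfies

$$X_{ij}:=\mathbb E\|\nabla_{B_j}g_i\|_1-\rho_{ij}+\mathrm{err}_{ij}\ge0,$$

where $\mathrm{err}_{ij}=1$ for lost $j$, and otherwise

$$\mathrm{err}_{ij}=\varepsilon O_j+C\big(\chi_{ij}+W_i/\theta+\varphi(1/\theta)\big).$$

Let $\Gamma=S+\sum X_{ij}\geq0$. By the definition of $S$,

$$\Gamma=\mathcal E+\sum_{\text{admissible}}\mathrm{err}_{ij}+\sum_{\text{inadmissible}}\rho_{ij}.$$

By Eqs. (5) and (6), for small $\nu$ the terms in $O_j$ and $\chi_{ij}$ total at most $S/4+C'\mathcal W$. Thus

$$\Gamma\le2\mathcal E+2\Delta|\mathcal L|+4Lr\mu\Delta|\mathcal U|+C'\mathcal W. \tag{7}$$

This inequality would survive a further error of $S/4$, which Step 7 uses.

**Step 4: the error of a source that is not lost.** Fix $j\notin\mathcal L$. In this step, sums over $i$ range over admissible pairs $(i,j)$. Put

$$\eta_j=O_j+\Delta^{-1}\sum_i(X_{ij}+\chi_{ij}+W_i),\qquad\psi=\Delta^{-1}\sum_i\sigma_{ij}f_i,$$

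$$Y(b)=\mathbb E\psi(b,\mathbf s_{-j}),\qquad z=\mathbb E\Big[\Delta^{-1}\sum_i\sigma_{ij}g_i\,\Big|\,\mathbf t_{B_j}\Big].$$

By Assumption i, $\kappa/2\le\kappa-Lr\mu\le Y'\le1$. The definition of $X_{ij}$ gives $\mathbb E\|\nabla z\|_1\le\int Y'I+\eta_j$.

Let $M$ be a conditional median of $s_j$ given $\mathbf t_{B_j}$. Since $\mathbf s'$ is independent of $\mathbf t_{B_j}$, we have $\mathbb E[\psi(M,\mathbf s'_{-j})\mid\mathbf t_{B_j}]=Y(M)$. By Lemma 1,

$$\mathbb E|z-Y(s_j)|\le2\,\mathbb E|s_j-M|+\Delta^{-1}\sum_i\Big(W_i+\sum_{l\in\mathcal F_{i,:}\setminus\{j\}}\mathbb E|s_l-s'_l|\Big)\le C\eta_j .$$

Lemma 4 and Eqs. (5) and (6) now give

$$e_j\le C\eta_j\log^{3/2}(2+1/\eta_j),\qquad\Delta\sum_{j\notin\mathcal L}\eta_j\le C\Gamma+C'\mathcal W. \tag{8}$$

If $j$ is unaligned, then $e_j>\varepsilon_0$, so $\eta_j\ge1/C$. Therefore

$$\Delta|\mathcal U|\le\Delta|\mathcal L|+C_1\Gamma+C'\mathcal W. \tag{9}$$

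**Step 5: few sources are lost.** Set $\vartheta=1/(16(C_1+1))$. We claim that

$$\Delta|\mathcal L|\le\vartheta\Gamma+\vartheta\Delta|\mathcal U|+C'\mathcal W. \tag{10}$$

Let $\Gamma_i$ be the contribution of observed variable $i$ to $\Gamma$. Then $\mathbb E\|\nabla g_i\|_1\le d+\Gamma_i$. So there are at most $d\Gamma/(\Delta(T-d))$ heavy sources, which is at most $\vartheta\Gamma/\Delta$ for large $T$. Also, at most $CW/\Delta$ sources have $\Delta^{-1}\sum_{i\in\mathcal F_{:,j}}W_i>\kappa\varepsilon_0/16$.

Let $j$ be any other lost source. The function

$$Y_0(s_j)=\mathbb E\Big[\Delta^{-1}\sum_{i\in\mathcal F_{:,j}}\sigma_{ij}f_i\,\Big|\,s_j\Big]$$

has slope at least $\kappa$. By the Efron–Stein inequality, the corresponding conditional variance is at most $\sum_{l\ne j}(n_{jl}/\Delta)^2\le d\mu$. Hence

$$\mathbb E|z_j-Y_0(s_j)|\le\kappa\varepsilon_0/16+\sqrt{d\mu}.$$

We next discard coordinates of small influence, following Friedgut (1998). Let $y=\mathsf N_\alpha\mathsf N_\alpha z_j$ and $\bar y=\mathbb E[y\mid\mathbf t_{B_j},\mathbf t_K]$. By (G2), $\mathbb E|y-z_j|\le2\alpha T$. The function $\partial_c\mathsf N_\alpha z_j$ has $L^1$ norm at most $a_j(c)$ and supremum norm at most $d\cot\alpha$. Put $\lambda=2/(1+\cos^2\alpha)>1$. Then (G2) and (G3) give

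$$\mathbb E(y-\bar y)^2\le\sum_{c\notin B_j\cup K}\mathbb E(\partial_cy)^2\le C_{\alpha,d}\sum_{c:\,a_j(c)<\delta}a_j(c)^\lambda\le C_{\alpha,d}\,T\delta^{\lambda-1}.$$

Let $\tilde{\mathbf t}_K$ be the $K$-coordinates of $\mathbf t^{\alpha,K}$. Replacing $\mathbf t_K$ by $\tilde{\mathbf t}_K$ changes $\bar y$ by at most $\alpha T$ in $L^1$.

Put $\hat s=Y_0^{-1}(\bar y)$, where $Y_0^{-1}$ is extended by constants outside its domain. Choose $\alpha$, then $\delta$, and later $\mu$ small. Then both $\hat s(\mathbf t_{B_j},\mathbf t_K)$ and $\hat s(\mathbf t_{B_j},\tilde{\mathbf t}_K)$ are within $\varepsilon_0/4$ of $s_j$ in $L^1$.

Let $\hat D(\mathbf v)=\mathsf W(\mathrm{law}(\hat s(\mathbf t_{B_j},\mathbf v)),\mathrm{Unif})$. If $\mathbb ED_j>\varepsilon_0$, then $\mathbb E\hat D(\mathbf t_K)\ge3\varepsilon_0/4$. The same holds if $B_j=\emptyset$, since then $\hat D\ge1/4$. The vector $\tilde{\mathbf t}_K$ has the law of $\mathbf t_K$ and is independent of $\mathbf t_{B_j}$, so

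$$\mathbb E\,\mathsf W\big(\mathrm{law}(s_j\mid\tilde{\mathbf t}_K),\mathrm{Unif}\big)\ge\varepsilon_0/2 .$$

By Pinsker's inequality, the mutual information satisfies $\mathrm{MI}(s_j;\tilde{\mathbf t}_K)\ge\varepsilon_0^2/2$. On the other hand, independence of the sources and data processing give

$$\sum_j\mathrm{MI}(s_j;\tilde{\mathbf t}_K)\le\mathrm{MI}(\mathbf s;\tilde{\mathbf t}_K)\le\mathrm{MI}(\mathbf t_K;\tilde{\mathbf t}_K)=|K|\log(1/\sin\alpha).$$

By Eq. (3), there are at most $\vartheta|\mathcal U|$ such sources when $r$ is large. This proves Eq. (10).

**Step 6: conclusion under ii(a).** Eqs. (9) and (10) give

$$\Delta|\mathcal U|\le(2C_1+1)\Gamma+C'\mathcal W,\qquad\Delta|\mathcal L|\le\Gamma/8+C'\mathcal W .$$

Take $\mu$ with $4Lr\mu(2C_1+1)\le1/4$. Then Eq. (7) yields

$$0\le\Gamma\le4\mathcal E+C'\mathcal W. \tag{11}$$

Assign each aligned source its minimizing signed coordinate, and extend this arbitrarily to an injection. Each unaligned source contributes an error of at most 1. The function $x\log^{3/2}(2+1/x)$ is comparable to an increasing concave function. So Eqs. (8) and (11) and Jensen's inequality give

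$$\frac1n\sum_j\mathbb E|s_j-\Phi(\pm t_{\pi(j)})|\le C'\eta\log^{3/2}(2+1/\eta),\qquad\eta=\frac{\mathcal E_++\mathcal W}{n\Delta}. \tag{12}$$

If $\xi>0$, choose $1/\theta=\max\{1/\theta_0,\sqrt{2\log(2+1/\xi)}\}$. Then $\eta\le C'\xi\sqrt{\log(2+1/\xi)}$. If $\xi=0$, let $\theta\to0$, noting that there are finitely many signed injections. This proves Thm. 2.

For an exact fit, use the coupling $\mathbf s=\mathbf f^{-1}(\mathbf g(\mathbf t))$, so that $W=0$. Letting $\theta\to0$ in Eq. (11) gives $\mathcal E\ge0$. If $\mathcal E=0$, Eq. (12) gives $s_j=\Phi(\pm t_{\pi(j)})$ almost surely. Conversely, every decoder of this form has penalty $\mathcal R(\mathbf g^*)$. This proves Thm. 1 under ii(a).

**Step 7: exact fits under ii(b).** The inverse of $\mathbf f$ has a Lipschitz extension to $\mathbb R^m$, so $\mathbf h=\mathbf f^{-1}\circ\mathbf g$ is a Sobolev map. Take $\mathbf s=\mathbf h(\mathbf t)$. In Step 1, use $z_j=h_j$. Keep the definition of $S$, so that Step 2 is unchanged.

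In Steps 3 and 4, including the definition of $X_{ij}$, replace $\sigma_{ij}f_i$ and $\sigma_{ij}g_i$ by

$$f_{ij}(\mathbf s)=\int_0^{s_j}|\partial_jf_i(b,\mathbf s_{-j})|\,db,\qquad g_{ij}=f_{ij}\circ\mathbf h .$$

By ii(b), $f_{ij}$ is 1-Lipschitz in each parent of $i$. Also $\partial_jf_{ij}=|\partial_jf_i|$, so both steps apply with the same $\rho_{ij}$. Two estimates need to be checked.

First, fix a coordinate $c$. Apply $\|\mathbf J_{\mathbf f}\mathbf v\|_1\ge\kappa\Delta\|\mathbf v\|_1$ to the vector $\partial_c\mathbf h$ with the entries of the owners of $c$ set to zero. Any other source shares at most $r\mu\Delta\leq\kappa\Delta/2$ children with these owners. Summing over $c$ gives

$$H:=\sum_l\sum_{c\notin B_l}\mathbb E|\partial_ch_l|\le\frac{2S}{\kappa\Delta}.$$

For admissible $(i,j)$ and $c\in B_j$, the chain rule gives

$$|\partial_cg_{ij}|\le|\partial_cg_i|+2\sum_{l\in\mathcal F_{i,:}\setminus\{j\}}|\partial_ch_l| .$$

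The replacement therefore adds at most $2r\mu\Delta H\le S/4$ to the bound on $\Gamma$, and Eq. (7) still holds.

Second, there are at most $H/T\le2\Gamma/(\kappa\Delta T)$ heavy sources, since their blocks are empty. The rest of Step 5 applies with $Y_0$ the identity, because $z_j=s_j$. Step 6 then proves Thm. 1 under ii(b). ∎

### A.4 Proof of Corollary 1

The true decoder is feasible, so $\mathcal R(\mathbf g)\le\mathcal R(\mathbf g^*)+\epsilon n\Delta$. The triangle inequality for $\mathsf W$ gives a coupling with $\mathbb E\|\mathbf g(\mathbf t)-\mathbf f(\mathbf s)\|_1\le2\epsilon n\Delta$. Apply Thm. 2 with $\xi\le3\epsilon$, and use $\|\mathbf f(\mathbf s)-\mathbf f(\mathbf s')\|_1\le\Delta\|\mathbf s-\mathbf s'\|_1$. ∎

### A.5 Proof of Proposition 1

The number of children of a source is binomial with mean $\Delta/2$. The number shared by two sources is binomial with mean at most $d\Delta/(2n)\le\mu\Delta/2$. Since $\Delta\ge C\log n$, Chernoff and union bounds give Assumption iii with probability at least $1-\eta/2$.

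It remains to prove the lower bound in Assumption i. Define

$$\psi_i(\mathbf v)=\min_{b_j\in[\beta,1]}\Big|\sum_{j\in\mathcal F_{i,:}}\sigma_{ij}b_jv_j\Big| .$$

Changing one coordinate at a time shows that $|f_i(\mathbf s)-f_i(\mathbf s')|\ge\psi_i(\mathbf s-\mathbf s')$ for every $\mathbf f$ in the statement. Given the parents, all terms have the same sign with probability at least $2^{1-d}$. Hence $\sum_i\mathbb E\psi_i(\mathbf v)\ge2\kappa\Delta\|\mathbf v\|_1$.

Each $\psi_i$ is $\sqrt d$-Lipschitz in $\mathbf v_{\mathcal F_{i,:}}$ for the Euclidean norm. For independent random signs $\epsilon_i,\epsilon_{ij}$, the contraction inequality of Maurer (2016, Cor. 4) gives

$$\mathbb E\sup_{\|\mathbf v\|_1\le1}\sum_i\epsilon_i\psi_i(\mathbf v)\le\sqrt{2d}\;\mathbb E\max_j\Big|\sum_{i\in\mathcal F_{:,j}}\epsilon_{ij}\Big|=O\big(\sqrt{d\Delta\log n}\big).$$

By symmetrization and Markov's inequality, for large $C$,

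$$\sup_{\|\mathbf v\|_1\le1}\sum_i\big(\mathbb E\psi_i(\mathbf v)-\psi_i(\mathbf v)\big)\le\kappa\Delta$$

with probability at least $1-\eta/2$. Homogeneity of $\psi_i$ completes the proof. ∎

### A.6 Proof of Proposition 2

(a) Approximate the decoder in $L^1(\gamma)$ by a finite linear combination of indicators of boxes, and mollify at scale $\eta$. The Jacobian is then $O(1/\eta)$ and is supported on a set of measure $O(\eta)$. Thus $\mathcal R_p=O(\eta^{1-p})$.

For an exact fit, take $k=2n$. Let $\omega$ be a mollification at scale $\eta$ of the staircase $\lfloor N\Phi\rfloor/N$, and put $v_j=\omega(t_j)+\Phi(t_{n+j})/N$. For small $\eta$, the density of $v_j$ is at most 2. Let $F$ be its distribution function. The variables $F(v_j)$ are independent and uniform, so $\mathbf f(F(v_1),\dots,F(v_n))$ is an exact fit. Its penalty is $O(N^{-p})+O_N(\eta^{1-p})$. Let $\eta\to0$ and then $N\to\infty$.

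(b) Rotating $(t_1,t_2)$ preserves the fit. For $p>1$, the penalty is differentiable in the angle. Writing $\mathbf J=\mathbf J_{\mathbf g^*}$, its derivative at zero is, up to sign,

$$p\sum_i\mathbb E\big[\operatorname{sgn}(J_{i1})|J_{i1}|^{p-1}J_{i2}-\operatorname{sgn}(J_{i2})|J_{i2}|^{p-1}J_{i1}\big].$$

The additional observed variable changes this by $p(1/2-2^{1-p})\,\mathbb E[\varphi(t_1)^{p-1}]\,\mathbb E\varphi(t_2)\ne0$. So the derivative is nonzero for at least one of the two models.

(c) Replace $t_1$ by $(t_1+t_{n+1})/\sqrt2$ in $\mathbf g^*$. This preserves the fit and multiplies the contribution of the first column by $2^{1-p/2}\le1$. ∎
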